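# Identifying tree-based species networks from gene tree quartets under the coalescent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that quartet concordance factors, with two genes sampled per taxon, identify a class of species networks that need not be galled, tree-child, planar or of bounded level. These networks consist of a species tree and any number of gene flow arcs, subject to a lower bound on the size of cycles using at most three arcs. They may contain arbitrarily long stacks of hybrid nodes, and quadratically many hybrid nodes in all. For generic parameters under the network multispecies coalescent, no other binary semidirected network with as few hybrid nodes gives the same concordance factors. All edge lengths and inheritance probabilities are determined as well.

## 1 Introduction

Hybridization, introgression and lateral transfer produce histories that no tree can represent. Such a history is often pictured as a species tree with extra arcs along which genes flow, that is, as a *tree-based* network [9]. Gene trees also disagree because of incomplete lineage sorting, and the network multispecies coalescent (NMSC) [12, 17] accounts for both causes. Several inference methods, beginning with [16], summarize gene trees by their quartet concordance factors (CFs). They can be consistent only for features that the CFs determine.

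Baños [5] proved that, for a level-1 network with generic parameters, the orderings of the CFs determine the semidirected topology, apart from 2-cycles, 3-cycles and the hybrid nodes of 4-cycles. Small cycles and numerical parameters were treated in [2], and quintets on level-1 networks in [7]. Beyond level 1, CFs determine the tree of blobs [3] and the circular order around outer-labeled planar blobs [14]. Galled, outer-labeled planar networks of level 2 are studied in [11].

The closest result to ours is due to Allman, Ané, Baños and Rhodes [1]. With two genes per taxon, they identify the blobs in a class $\mathfrak C_4$ of galled tree-child blobs of any level. In such a blob no hybrid node lies above another. The recent survey [15] points to stacked hybridizations as a recurring exclusion in identifiability theorems. Examples of Zhu and Degnan [18] show that some stacks, which displayed trees cannot resolve [13], become distinguishable when several lineages are sampled.

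Our purpose is to remove the galled and tree-child assumptions. Call a tree-based network *separated* if every cycle using at most three arcs passes through at least six speciation nodes. Our main result, Theorem 16 of Section 8, says that a separated network with generic parameters is determined, together with all its parameters, by its CFs. The competing network may be any binary network with no more hybrid nodes, and its parameters need not be generic. A tree-child network on $n$ taxa has fewer than $n$ hybrid nodes, while a separated network can have on the order of $n^2$.

Like the strongest results of [1, 2], the theorem uses two genes per taxon and the values of the CFs, not only their orderings. Combined blob by blob with earlier work, it gives Corollary 18. For these data, that corollary contains the conclusion of [5] and the binary case of the topological result of [1].

The proof first shows that parameters are locally identifiable after any one taxon is removed. Derivations of the field of parameters then transfer structure from the competing network to the given one. Reduction at cherries is modelled on the theory of orchard networks [8], and setting inheritance probabilities to 0 or 1 is a familiar device [10]. Deducing uniqueness from a rank condition has a precedent in the study of secant varieties [6].

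Sections 2 and 3 describe the networks, and Sections 4 and 5 the model. Section 6 gives the linear independence we need, and Section 7 compares two networks with equal CFs. The main theorem is proved in Section 8, and Section 9 discusses its scope. A rank computation is left to the Appendix.

## 2 Phylogenetic networks

### 2.1 Rooted and unrooted networks

**Definition 1.** A *network* $N$ on a set $X$ of $n\ge3$ taxa is a finite directed acyclic graph, with parallel edges allowed, whose nodes are:

- a root of outdegree 3;
- leaves of indegree 1, labelled bijectively by $X$;
- tree nodes of indegree 1 and outdegree 2;
- hybrid nodes of indegree 2 and outdegree 1.

No node other than the root lies on all paths from the root to the leaves.

The usual root of outdegree 2 can be suppressed in favour of an adjacent tree node without changing the CFs (Lemma 4).

An edge $e$ of length $t_e>0$, in coalescent units, has parameter $x_e=\exp(-t_e)$. The two edges entering a hybrid node have inheritance probabilities $\gamma$ and $1-\gamma$. If there are $h=h(N)$ hybrid nodes, the parameter vector $\theta$ has $2n-3+4h$ coordinates. We call $\theta$ *generic* if these are algebraically independent over $\mathbb Q$, which excludes a set of measure zero. Since our formulas are polynomial, we also allow complex parameters.

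The *semidirected network* is obtained by forgetting the directions of all edges except those entering hybrid nodes. We write $N\cong N'$ if there is an isomorphism of semidirected networks preserving taxon labels and all parameters.

### 2.2 Removing a taxon

After deleting leaves or edges we *reduce* the graph. That is, we discard nodes with no descendant taxon and everything above the lowest node lying on all root-to-leaf paths. We then suppress nodes of degree 2, multiplying edge parameters, and move the root to an adjacent tree node if necessary. Deleting a taxon $b$ and reducing gives $N-b$. Its semidirected network depends only on that of $N$ [5, Section 2].

Borrowing a term from [1], the *funnel* of $b$ is the set of edges whose only descendant taxon is $b$. An *exit edge* is an edge of the funnel whose tail has another descendant taxon. The tails $b_1,\dots,b_k$ of the exit edges are the *exits* of $b$. If $h_b$ hybrid nodes have $b$ as their only descendant taxon, then
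$$k\le h_b+1,\qquad h(N-b)\le h(N)-h_b. \tag{1}$$
Equality holds in the first inequality exactly when the funnel contains no tree node below its exits. We then call the funnel a *tree*.

## 3 Structure of separated networks

A *base tree* $T$ of $N$ is a spanning tree with leaf set $X$ that contains the three root edges. The edges outside $T$ are *arcs*. Each arc runs from a tree node, its *source*, to a hybrid node, its *target*, and no two arcs share a node. The nodes of degree 3 in $T$ are *speciation nodes*. They divide $T$ into paths called *branches*.

**Definition 2.** A network is *separated* if, for some rooting, it has a base tree such that every cycle containing at most three arcs passes through at least six speciation nodes.

Cycles are taken without regard to direction. A separated network with $h\ge1$ has $n\ge8$, and deleting arcs preserves separation.

For points $p,q$ of a tree, let $D(p,q)$ be the length of the path between them and $\nu(p,q)$ the number of speciation nodes on it. Let $T_b$ and $T_{ab}$ be the subtrees of $T$ spanned by $X\setminus\{b\}$ and $X\setminus\{a,b\}$. They have one and two fewer speciation nodes than $T$, respectively. A point of $T$ *projects* to the nearest point of such a subtree.

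Fix a separated network with $h\ge1$ and a taxon $b$. The funnel of $b$ consists of the pendant branch of $b$ up to its first non-hybrid node, together with the arcs entering this segment. That node is the *base exit* $b_k$. The sources of the arcs are $b_1,\dots,b_{k-1}$, numbered from the lowest target upward.

Let $w_b$ be the speciation node at the top of the pendant branch. If $b_k\neq w_b$, the path from $b_k$ to $w_b$ is the *stem*. The arcs leaving the stem are $\alpha_1,\alpha_2,\dots$ from bottom to top, with targets $v_1,v_2,\dots$, so $\alpha_1$ has source $b_k$. The arcs entering the stem have sources $u_1,u_2,\dots$.

To each arc of $N-b$ we assign a *link*, an ordered pair of points of $T_b$:

- an arc from $u$ to $v$ that does not meet the stem is *ordinary*, and has link $(u,v)$;
- $\alpha_j$ has link $(w_b,v_j)$;
- the arc leaving $u_i$ has link $(u_i,v_1)$.

We also call $\{v_1,v_j,w_b\}$, for $j\ge2$, a *triple*. The points of a link or triple are its *terminals*.

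**Lemma 3.**

1. No two exits of $b$ are joined by a path of at most two edges outside the funnel. Thus each edge of $N-b$ contains at most one exit, and $h(N-b)=h-k+1$.
2. For $a\ne b$, the exits of $b$ project to points of $T_{ab}$ with pairwise $\nu\ge4$. If $a$ and $b$ have a common exit, it is unique, and the same bound holds for all exits of $a$ and $b$ together.
3. In $T_b$, the point $w_b$ and the far ends of the arcs meeting the pendant branch of $b$ have pairwise $\nu\ge5$. So do the terminals of any link or triple.
4. If $\{s,s'\}\ne\{t,t'\}$ are pairs of terminals, each taken from a single link or triple, then $\nu(s,t)+\nu(s',t')\ge5$ in $T_b$.

*Proof.* Suppose one, two or three distinct arcs are joined by paths of $T$ into a closed walk. The walk contains a cycle, so it meets at least six speciation nodes.

Two exits of $b$ are joined through the funnel by a path with one or two arcs. A path of at most two edges contains at most one arc and three nodes. This gives (1).

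If $a$ and $b$ have a common exit, at most one edge at that node is an arc. Hence any two exits of $a$ or $b$ are joined through the funnels using at most three arcs. Such paths meet no speciation node of $T_{ab}$. Closing them up in $T$ gives (2), and the same argument with the pendant branch of $b$ gives (3).

In (4), if neither pair is an ordinary link, the claim follows from (3). Otherwise one pair is joined by an ordinary arc, and the other by a path with one or two different arcs and no speciation node of $T_b$. Close the walk with the paths from $s$ to $t$ and from $s'$ to $t'$. ∎

## 4 The network multispecies coalescent and quartet concordance factors

Under the NMSC, lineages are traced upward. Each pair in a common edge coalesces at rate 1, and each lineage at a hybrid node chooses a parent edge independently, according to the inheritance probabilities. All remaining lineages coalesce above the root.

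We sample two *genes* from each taxon, but also let lineages start at arbitrary points of the network. For four starting points, $CF(p,q,r,s)$ is the vector of probabilities of the quartets $pq|rs$, $pr|qs$, $ps|qr$. The *CFs of $N$* are these vectors for all sets of four genes.

Let $E_{pq}=E_{rs}$ be the unit vector of $pq|rs$ minus $(\frac13,\frac13,\frac13)$, and put
$$Q(p,q;r,s)=\tfrac32\left(1-CF_{pq|rs}\right).$$
If $p$ and $q$ are exchangeable, then $CF=(\frac13,\frac13,\frac13)+(1-Q(p,q;r,s))E_{pq}$. The same formula holds on a tree displaying $pq|rs$. If its central path has length $t$, then
$$Q(p,q;r,s)=e^{-t},\qquad Q(p,r;q,s)=\tfrac12(3-e^{-t}). \tag{2}$$

The next lemma is known [4, 5]. We recall the argument.

**Lemma 4.** The CFs are polynomials over $\mathbb Q$ in $\theta$, of degree at most 1 in each $x_e$. They are unchanged by reduction and depend only on the semidirected network.

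*Proof.* Process the edges from the bottom up. The first coalescence determines the quartet. If three or more lineages enter one edge before any coalescence, exchangeability makes the three quartets equally likely. So $x_e$ matters only when exactly two lineages enter $e$, and then it occurs linearly. This also gives invariance under reduction, apart from moving the root.

Place a root of degree 2 on an edge. If no coalescence occurs elsewhere, the lineages divide between the two root edges as $4+0$, $3+1$ or $2+2$. Only the last case depends on these edges, and by (2) only through the product of their parameters. Thus the root can be moved along edges joining tree nodes. ∎

In a tree, let $u$ be interior to a branch, and let $p$ be the last speciation node on the path from a point $o$ to $u$. The *fork at $u$, seen from $o$*, is the part of the tree strictly beyond $p$. We repeatedly use the following consequence of Lemma 4.

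**Locality.** Suppose a fork contains no point at which the rest of the network is attached, and exactly one of the four lineages starts in it. Then $CF$ does not depend on where in the fork that lineage starts.

## 5 Computing concordance factors at a funnel

Fix a taxon $b$ in any network. Define the *row* of a point $p$ and the *pair vector* of two points by
$$r(p)=\big(CF(p,c,d,f)\big)_{c,d,f},\qquad Q(p,p')=\big(Q(p,p';c,d)\big)_{c,d},$$
where $c,d,f$ range over distinct genes not from $b$. The CFs of $N$ consist of those of $N-b$, the row $r(b)$, and the pair vector $Q(b,b)$.

Let $\omega_i$ be the probability that a lineage from $b$ leaves the funnel by exit edge $i$. Let $P_{ij}$ be the probability that the two lineages from $b$ leave by exit edges $i$ and $j$, respectively, without coalescing. Then
$$r(b)=\sum_i\omega_i\,r(b_i),\qquad Q(b,b)=\sum_{i,j}P_{ij}\,Q(b_i,b_j). \tag{3}$$
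The parameters of the funnel occur only in $\omega$ and $P$.

**Lemma 5.**

1. As the funnel's inheritance probabilities vary in $[0,1]$, $\omega$ takes every value in the probability simplex.
2. Suppose $k\ge2$, and fix an exit edge $z$. For generic parameters there is a funnel with fewer hybrid nodes, on the other exit edges, whose probabilities are $\omega_i/(1-\omega_z)$ and $P_{ij}/(1-\omega_z)^2$.
3. A funnel that is a tree with generic parameters is determined by $\omega$ and $P$, and its parameters are rational functions of them.

*Proof.* For (1), send flow $\omega_i$ along a path to each exit edge, and use the flow ratios as inheritance probabilities.

For (2), condition each lineage on avoiding $z$. The conditioned walk is again Markov (Doob's transform), and some edge entering a hybrid node now has probability 0. Given the two paths, the probability of no coalescence is unchanged.

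For (3), $P_{ij}/(\omega_i\omega_j)$ is the product of the $x_e$ over the edges shared by the paths from exit edges $i$ and $j$ to $b$. Equalities among these products determine the tree, and their ratios give the $x_e$. The inheritance probabilities are ratios of sums of the $\omega_i$. ∎

In a separated network, the same description gives
$$P_{ij}\,\omega_k=P_{ik}\,\omega_j\qquad(i<j<k). \tag{4}$$

Now let $p$ divide an edge $e$ of $N-b$ into an upper part with parameter $y$ and a lower part with parameter $x_e/y$. By Lemma 4,
$$r(p)=r^0+y\,r^++y^{-1}r^-, \tag{5}$$
where $r^0,r^+,r^-$ depend on $e$ and are polynomial in the parameters of $N-b$. For $p=b_i$ we write $y_i,r_i^0,r_i^\pm$.

## 6 The Independence property

In this section $N$ is separated, $h\ge1$, and $\theta$ is generic. The first statement is proved in the Appendix.

**Proposition 6.** For every taxon $b$, the Jacobian of the CFs of $N-b$ with respect to its parameters has full column rank. Consequently, a derivation that annihilates the CFs of $N-b$ annihilates its parameters.

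The other statements reduce to trees. Given a point $o$, let $u\wedge d$ be the point at which the paths from $o$ to $u$ and to $d$ separate.

**Lemma 7.** Let $U$ be a set of points interior to branches of a tree with positive lengths, with pairwise $\nu\ge4$.

1. Let $o\notin U$. The following functions of a taxon $d\neq o$ are together linearly independent: $\phi_u(d)=e^{-D(o,u\wedge d)}$ for $u\in U$ with $\nu(o,u)\ge1$, and the indicator $\chi_u(d)$ that $u$ lies between $o$ and $d$, for $u\in U$.
2. The pair vectors $Q(u,u')$, for unordered pairs from $U$ with repetition allowed, are linearly independent.

*Proof.* (1) In a nontrivial relation, choose $u$ occurring with $\nu(o,u)$ maximal. If $\nu(o,u)\le1$, no other point occurs, and the claim is clear.

Otherwise let $p_1,p_2$ be the last and second last speciation nodes before $u$. No other point of the relation lies beyond $p_2$, since it would have $\nu\le3$ from $u$. Take $d_0$ beyond $u$, and $d_1,d_2$ leaving the path at $p_1,p_2$. Comparing $d_1$ with $d_2$ shows that the coefficient of $\phi_u$ is zero. Comparing $d_0$ with $d_1$ then does the same for $\chi_u$.

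(2) Suppose some $Q(u,u')$ with $u\ne u'$ occurs in a relation, and choose one with $\nu(u,u')$ maximal. In the fork at $u$ seen from $u'$, take $c$ beyond $u$ and $c'$ not beyond $u$. Take $d,d'$ similarly at $u'$. Form the alternating sum of the coordinates $(c,d),(c',d),(c,d'),(c',d')$.

By locality, only terms with a point in each fork survive, and by maximality only $Q(u,u')$ does. By (2), its alternating sum is
$$-\tfrac12e^{-D(p,p')}\big(1-e^{-D(p,u)}\big)\big(1-e^{-D(p',u')}\big)\ne0,$$
where $p,p'$ are the bases of the forks. This is a contradiction.

For the remaining terms $Q(u,u)$, choose a taxon $o$ with no point of $U$ on its pendant branch. Take $u$ in the relation with $\nu(o,u)$ maximal. Comparing the coordinates $(o,d_0)$ and $(o,d_1)$ isolates $Q(u,u)$ and shows that its coefficient is zero. ∎

When two taxa $a,b$ are under discussion, *restricting* a vector means keeping only the coordinates that involve neither.

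**Proposition 8.** Let $a\ne b$. Each of the following families is linearly independent.

1. The $3k$ vectors $r(b_i),r_i^+,r_i^-$.
2. The restricted vectors $Q(b_i,b_j)$, $i\le j$.
3. If $a$ and $b$ have a common exit $w$, the restricted rows of all their exits, with $w$ counted once.
4. If $a$ and $b$ have a common exit $w$, the restricted vectors $\big(Q(w,w;b_i,d)\big)_d$ for $b_i\ne w$.

*Proof.* It suffices to prove independence when all arcs have probability 0, possibly after first dividing some vectors by monomials. The network is then a tree, and exits may be replaced by their projections at the cost of nonzero scalar factors.

For two genes from a taxon $o$, the quantity $Q(o,o;p,d)=3CF_{po|od}$ is a multiple of a coordinate of $r(p)$. On a tree it equals $\phi_p(d)$. Parts (2), (3) and (4) now follow from Lemmas 3(2) and 7. In (3) take $o$ with none of the points on its pendant branch, and in (4) take $o$ to be the projection of $w$.

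For (1), use the same coordinates. If the exit $u=b_i$ lies on $T_b$, then $r(b_i)$ gives $\phi_u$. One of $r_i^\pm$ gives a nonzero multiple of $\chi_u$ and the other gives 0. Their roles are exchanged when $o$ moves to the other side of $u$.

If there is a stem, then $r(b_k)$ gives $\phi_{w_b}$. Let $\gamma_1$ be the probability of $\alpha_1$. The part of the edge above $b_k$ matters only if another lineage uses $\alpha_1$, and the part below only if two do. So $r_k^+$ is divisible by $\gamma_1$ and $r_k^-$ by $\gamma_1^2$. After division and specialization:

- if $o$ is not below $v_1$, then $r_k^+$ gives a nonzero multiple of $\chi_{v_1}$ and $r_k^-$ gives 0;
- if $o$ is below $v_1$, then $r_k^-$ gives a nonzero multiple of $\chi_{v_1}$.

By Lemma 3(3), Lemma 7 applies to the points $b_1,\dots,b_{k-1},w_b$ and, if present, $v_1$. First choose $o$ not below $v_1$ and with none of these points on its pendant branch. This eliminates every $r(b_i)$, and also $r_k^+$ if there is a stem. Letting $o$ vary eliminates the other vectors. ∎

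## 7 The Common Exit property

Throughout this section, $N$ is separated with $h\ge1$ and generic $\theta$. The network $N'$, with parameters $\theta'$, has the same CFs and satisfies $h(N')\le h$. Primes mark objects of $N'$, and vectors of primed points are computed in $N'$.

**Lemma 9.** We have $h(N')=h$, and both $\theta$ and $\theta'$ are transcendence bases of $F=\mathbb Q(\theta,\theta')$.

*Proof.* Let a derivation of $\mathbb Q(\theta)$ annihilate the CFs, and fix $b$. By Proposition 6 it annihilates the parameters of $N-b$. By (3), (5) and Proposition 8(1) it annihilates every $\omega_i$ and $y_i$. By Proposition 8(2) it then annihilates every $P_{ij}$. Lemma 5(3) shows that it is zero.

So $\mathbb Q(\theta)$ is algebraic over the field generated by the CFs. That field lies in $\mathbb Q(\theta')$, and $\theta'$ has at most as many coordinates as $\theta$. ∎

Partial derivatives with respect to either set of parameters therefore extend to $F$. Let $\xi$ be the list of parameters of the funnel of $b$ in $N'$, and let $H_b\subset F$ be the common kernel of the corresponding partial derivatives. The coordinates of $\xi$ are algebraically independent over $H_b$.

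**Lemma 10.** The field $H_b$ contains all parameters of $N$ outside the funnel of $b$. For the exits $b'_j$ of $b$ in $N'$,
$$r(b'_j)=\sum_i\beta_{ji}\,r(b_i),\qquad \beta_{ji}\in H_b,\quad\sum_i\beta_{ji}=1.$$
Moreover, each $Q(b'_j,b'_l)$ is an $H_b$-linear combination of the $Q(b_i,b_{i'})$.

*Proof.* Let $\partial$ be one of these partial derivatives. It annihilates the CFs of $N-b$, hence the parameters of $N-b$, hence all $r_i^0,r_i^\pm$. In $N'$, the row $r(b)$ has degree at most 1 in each coordinate of $\xi$, so $\partial^2r(b)=0$. By Proposition 8(1),
$$\partial^2\omega_i=\partial^2(\omega_iy_i)=\partial^2(\omega_i/y_i)=0 .$$
Applying $\partial^2$ to $(\omega_iy_i)(\omega_i/y_i)=\omega_i^2$ gives
$$(\partial\omega_i)^2-\omega_i^2(\partial y_i/y_i)^2=(\partial\omega_i)^2 .$$
Thus $\partial y_i=0$. With Lemma 3(1), this proves the first claim.

A linear form over $H_b$ that vanishes on all $r(b_i)$ vanishes on $r(b)=\sum_j\omega'_j(\xi)r(b'_j)$, and hence does so identically in $\xi$. By Lemma 5(1) it vanishes on each $r(b'_j)$. The coefficients $\beta_{ji}$ sum to 1 because every $CF$ vector does.

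The argument for pair vectors is the same. Setting all edge parameters of the funnel to 1 gives $P'_{jl}=\omega'_j\omega'_l$, and the products with $j\le l$ are linearly independent on the simplex. ∎

Choose a lowest node $w'$ of $N'$ with at least two descendant taxa. As $n>3$, it is a tree node, and it is a common exit of two taxa $a\ne b$. We give it the index $*$ among the exits of each.

For a common exit with edges $e_a,e_b$ in the two funnels and third edge $e$, define its *slide* to be the derivation
$$x_e\frac{\partial}{\partial x_e}-x_{e_a}\frac{\partial}{\partial x_{e_a}}-x_{e_b}\frac{\partial}{\partial x_{e_b}} .$$

**Lemma 11.** The taxa $a$ and $b$ have a common exit $w$ in $N$. Its slide $\sigma$ is a nonzero multiple of the slide $\sigma'$ of $w'$.

*Proof.* Once $a$ is removed from $N'$, the three parameters at $w'$ enter only through $x_ex_{e_b}$. So $\sigma'$ annihilates the CFs not involving $a$, and likewise those not involving $b$. By Proposition 6 it annihilates the parameters of $N-a$ and of $N-b$. These include all inheritance probabilities of $N$.

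For an edge $g$ of $N$ put $\delta_g=\sigma'(x_g)/x_g$. If $\delta_g\ne0$ and $g$ is outside the funnel of $a$, then $g$ is not an edge of $N-a$, so one of its ends is an exit of $a$. The same holds for $b$.

Let $u$ be an exit of $a$ but not of $b$, and let $g,g'$ be its edges outside the funnel of $a$. They form one edge of $N-a$, so $\delta_g+\delta_{g'}=0$. Neither lies in the funnel of $b$. If $\delta_g\ne0$, the other ends of $g$ and $g'$ are therefore both exits of $b$, contradicting Lemma 3(1). Hence $\delta_g=\delta_{g'}=0$, and the same holds with $a,b$ exchanged.

Every edge lies outside one of the two funnels. It follows that $\delta$ is supported on edges at common exits. Since $\sigma'\ne0$, a common exit exists, and it is unique by Lemma 3(2). At this exit $\delta_e+\delta_{e_a}=\delta_e+\delta_{e_b}=0$. ∎

**Lemma 12.** For the rows and pair vectors belonging to $b$,
$$r(w')=r(w),\qquad Q(w',b'_j)=\sum_i\beta_{ji}\,Q(w,b_i)\quad\text{for all }j. \tag{6}$$
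The same holds with $a$ in place of $b$.

*Proof.* Let $\tilde\beta_{ji}$ be the coefficients of Lemma 10 for $a$. The restricted row of $w'$ equals both $\sum_i\tilde\beta_{*i}r(a_i)$ and $\sum_i\beta_{*i}r(b_i)$. By Proposition 8(3), both sums are concentrated on $w$. This proves the first identity.

Put $H=H_a\cap H_b$. Restricted rows of exits have entries in $H$ and determine the $\beta_{ji}$ and $\tilde\beta_{ji}$, so these lie in $H$. For genes $c,d$ from other taxa, expand $CF(a,b,c,d)$ over the exits of both funnels, in both networks. In $N$, substitute $\omega_i=\sum_j\omega'_j\beta_{ji}$ and its analogue for $a$.

By Lemma 5(1), the products of an exit probability of $a$ and one of $b$ in $N'$ are linearly independent over $H$. Comparing their coefficients gives
$$CF(w',b'_j,c,d)=\sum_i\beta_{ji}\,CF(w,b_i,c,d).$$
So the second identity of (6) holds after restriction. Both sides lie in the span of the $Q(b_i,b_{i'})$ by Lemma 10, and restriction is injective on that span by Proposition 8(2). ∎

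We can now delete arcs from $N$ while keeping a competitor with no more hybrid nodes.

**Lemma 13.** Suppose $w$ is the base exit $b_k$ and $k\ge2$. Let $N_1$ be obtained by deleting all arcs in the funnel of $b$. Then there is a network $N'_1$ with the CFs of $N_1$, with $h(N'_1)\le h(N_1)$, and with $N'_1-b\cong N'-b$.

*Proof.* Using Lemma 10, expand the right sides of (3) for $N'$ in the independent vectors $r(b_i)$ and $Q(b_i,b_{i'})$. This expresses $\omega_i$ and $P_{ii'}$ as polynomials in $\xi$ over $H_b$. Relation (4) then holds identically in $\xi$.

Fix $j\ne*$. Specialize $\xi$ so that $\omega'_j=\omega'_*=\frac12$, these two exit edges have parameter 0, and all other funnel edges have parameter 1. Then $Q(b,b)$ becomes $\frac12Q(w',b'_j)$. By (6), for $i<i'<k$,
$$P_{ii'}=0,\qquad P_{ik}=\beta_{ji}/4,\qquad\omega_{i'}=\beta_{ji'}/2 .$$
So (4) gives $\beta_{ji}\beta_{ji'}=0$. Thus each $j\ne*$ has $\beta_{ji}\neq0$ for at most one $i<k$.

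Every $i<k$ arises in this way, because $\omega_i\ne0$ and $\beta_{*i}=0$. Hence $b$ has at least $k$ exit edges in $N'$, and $h'_b\ge k-1$ by (1).

Form $N'_1$ by replacing the funnel of $b$ with one edge from $w'$ to $b$, carrying the parameter of the pendant edge of $b$ in $N_1$. Then $h(N'_1)\le h-k+1=h(N_1)$. The CFs agree because (6) gives $r(w')=r(w)$ and $Q(w',w')=Q(w,w)$. ∎

**Lemma 14.** Suppose $w=b_z$ with $z<k$, and $a$ is a child of $w$. Let $N_1$ be obtained by deleting the arc at $w$ as in Lemma 5(2). Then $N_1$ has generic parameters, and there is a network $N'_1$ with the three properties in Lemma 13.

*Proof.* The new exit probabilities $\omega_i/(1-\omega_z)$ are algebraically independent apart from summing to 1. The new edge parameters are products of disjoint sets of old ones. So $N_1$ has generic parameters.

The slide $\sigma$ annihilates $r(b_i)$ for $i\neq z$ and, by Lemma 11, also $r(b'_j)$ for $j\ne*$. Apply $\sigma$ to the formula of Lemma 10. Since $\sigma r(b_z)$ is a nonzero combination of $r_z^\pm$, Proposition 8(1) gives $\beta_{jz}=0$ for $j\ne*$. Hence $\omega_z=\omega'_*$.

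Let $q$ be the part of the sum for $Q(b,b)$ in (3) that does not involve the index $z$. Let $q'$ be the corresponding part in $N'$, not involving $*$. Both are annihilated by $\sigma$. By (6),
$$q'-q=\sum_i c_i\,Q(w,b_i)\qquad\text{for some }c_i\in F.$$
We show that all $c_i$ vanish.

Let $e$ be the edge above $w$. After restriction, $Q(w,w)$ is proportional to $x_e$, and $\sigma Q(w,b_i)=0$ for $i\ne z$. Proposition 8(2) gives $\sigma c_z=-c_z$, and $\sigma c_i=0$ for $i\ne z$.

Now take the coordinate $(a,d)$, where $d$ is from neither $a$ nor $b$. The lineage from $a$ passes through $w$, so $Q(w,w;a,d)=1$ and, for $i\neq z$,
$$Q(w,b_i;a,d)=\tfrac12(3-G_i),\qquad G_i=Q(w,w;b_i,d),\qquad\sigma G_i=G_i .$$
Applying $\sigma$ and $\sigma^2$ to this coordinate of $q'-q$ yields
$$\mp c_z-\tfrac12\sum_{i\ne z}c_iG_i=0 .$$
So $c_z=0$, and the other $c_i$ vanish by Proposition 8(4).

Apply Lemma 5(2) to exit $*$ of $N'$ to obtain $N'_1$, which has at most $h-1$ hybrid nodes. In both $N_1$ and $N'_1$, the row of $b$ is $(r(b)-\omega_zr(w))/(1-\omega_z)$ and its pair vector is $q/(1-\omega_z)^2$. ∎

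## 8 Identifying separated networks

It remains to put a removed taxon back.

**Lemma 15.** Under the hypotheses of Section 7, if $N'-b\cong N-b$ for some taxon $b$, then $N'\cong N$.

*Proof.* Write $M=N-b$, and let $F_b$ be the field generated by its parameters. By (1) and Lemmas 3(1) and 9, the number $k'$ of exit edges of $b$ in $N'$ satisfies $k'\le h'_b+1\le k$.

Each $r(b'_j)$ is the row of a point of $M$. Indeed, an exit lying in the part discarded during reduction has the same row as the highest node retained. So by (5), $r(b'_j)$ has transcendence degree at most 1 over $F_b$.

If $\beta_{ji}\ne0$, Proposition 8(1) shows that $y_i\in F_b(r(b'_j))$. The $y_i$ are algebraically independent over $F_b$, so each $j$ has only one such $i$. Every $i$ occurs, since $\omega_i\ne0$. Hence $k'=k$, and after renumbering $r(b'_i)=r(b_i)$ and $\omega'_i=\omega_i$.

Equality now holds in both parts of (1) for $N'$. Its funnel is thus a tree, and reducing $N'-b$ discards no further hybrid node. If the root were discarded from above the retained part, it would carry two exit edges with equal rows, which is impossible. So $N'$ arises from $M$ by attaching a tree funnel at the points $b'_i$.

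We next show $b'_i=b_i$. Let them lie on the edges $e'$ and $e$ of $M$. Since $y_i$ is transcendental over $F_b$, the curves (5) for $e$ and $e'$ coincide. By Proposition 8(1) this curve is a hyperbola, so the two centres $r^0$ are equal.

This equality is a polynomial identity in the parameters of $M$. It persists when each arc is switched on or off, that is, given probability 1 or 0. In the resulting tree, the coordinate $Q(c,c;\cdot,d)$ of $r^0$ vanishes exactly when the edge lies on the path between $c$ and $d$. So $e$ and $e'$ lie on the same leaf-to-leaf paths in every such tree. Suppose $e\ne e'$.

- *If $e$ lies on $T_b$*, switching all arcs off shows that $e'$ is on the same branch. Some node between them is a terminal of a link $(u,v)$. Switch on its arc, together with $\alpha_1$ if that arc enters the stem. This prunes $T_b$ at $v$ and regrafts at $u$. Either taxa are now attached between $e$ and $e'$, or exactly one of the two edges lies on no leaf-to-leaf path. Both are contradictions.
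- *Otherwise $e$ is the edge containing $\alpha_1$.* Comparing the trees with no arc on and with only $\alpha_1$ on shows that $e'$ is on the stem. Switching on, in addition, the arc at the top of $e$ gives the same contradiction.

Hence $e=e'$, and $b'_i=b_i$ by (5). Proposition 8(2) now gives $P'=P$, and Lemma 5(3) identifies the funnels. ∎

**Theorem 16.** Let $N$ be a separated network on $X$ with generic parameters, and sample two genes per taxon under the NMSC. Let $N'$ be any network on $X$ with $h(N')\le h(N)$, with arbitrary parameters. If $N$ and $N'$ have the same quartet concordance factors, then they have the same semidirected topology, edge lengths and inheritance probabilities.

In particular, separated networks and all their parameters are generically identifiable from quartet concordance factors.

*Proof.* We use induction on $n+h$. If $h=0$, both networks are trees. By (2) they display the same quartets, and each edge parameter is a value of $Q$.

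Let $h\ge1$, and take $a,b,w$ from Lemma 11. At least one of the two funnel edges at $w$ belongs to $T$, so $w$ is the base exit of $a$ or of $b$. Up to exchanging $a$ and $b$, there are three cases.

*Case 1: $w$ is the base exit of $b$, and $b$ has other exits.* Apply Lemma 13. The network $N_1$ is separated, with generic parameters and fewer hybrid nodes. By induction $N'_1\cong N_1$, and hence $N'-b\cong N-b$.

*Case 2: $w$ is the only exit of $a$, and is the source of an arc in the funnel of $b$.* The same argument applies, with Lemma 14.

*Case 3: $a$ and $b$ are both children of $w$.* No cycle passes through $w$, so $N-b$ is separated. (If $w$ is the root, its third branch has no target, by acyclicity and separation, so the root can first be moved to the other end of that branch.) Since $h(N'-b)\le h=h(N-b)$, induction gives $N'-b\cong N-b$.

In each case Lemma 15 completes the induction. For the last assertion, given two separated networks with generic parameters, let $N$ be one with the larger number of hybrid nodes. ∎

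## 9 Further results

We first measure the size of the class.

**Proposition 17.** Let $T$ be a binary tree on $n$ taxa, rooted at an internal node.

1. $T$ is the base tree of a separated network with at least $\lfloor (n/33)^2/4\rfloor$ hybrid nodes.
2. Choose $m\le n$ pairs of branches independently and uniformly. With probability $1-O(m/n)$, every network formed by joining each pair with an arc is separated.

*Proof.* (1) At most 32 other pendant branches have $\nu\le5$ from a given one. Choose greedily at least $n/33$ pendant branches with pairwise $\nu\ge6$. Divide them evenly into donors and recipients, and add an arc from each donor to each recipient. A simple bipartite graph has no cycle of length at most 3. So a cycle with at most three arcs must travel in $T$ between two different chosen branches.

(2) Each branch has $\nu\le5$ from boundedly many others. A given set of $j\le3$ pairs therefore yields a cycle with fewer than six speciation nodes with probability $O(n^{-j})$. Sum over the at most $m^j$ such sets. ∎

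In the networks of (1), each recipient lies below a stack whose height is linear in $n$. Theorem 16 recovers the order of every stack.

We next work blob by blob. A *blob* is a maximal 2-edge-connected subgraph. Its *blocks* are the sets of taxa cut off by its incident cut edges, and its *bloblet* is the network formed by the blob and these edges. A binary bloblet is in $\mathfrak C_4$ if it arises from a tree by adding hybrid leaves, each attached to two different edges of that tree. We use three published facts, each for generic parameters under the NMSC.

- The CFs of a binary network, with one gene per taxon, determine its reduced unrooted tree of blobs [3].
- With two genes per taxon, the CFs determine the semidirected topology of a blob known to be in $\mathfrak C_4$ [1, Theorem 5.7].
- With two genes per taxon, the CFs determine all parameters of a given level-1 network without 2- or 3-cycles [2, Theorem 5.12].

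**Corollary 18.** Consider the networks in which every blob with at least four blocks has a bloblet that is separated or in $\mathfrak C_4$. Within this class, for generic parameters and two genes per taxon, the CFs identify the semidirected network obtained by contracting the blobs with at most three blocks and suppressing nodes of degree 2.

If all the larger blobs are separated, and each of their blocks has at least two taxa, then one gene per taxon suffices.

*Proof.* Take two such networks with generic parameters and equal CFs. Their trees of blobs agree. At a node of degree at least 4, choose two genes from each block.

By exchangeability across cut edges, the CFs of these genes are those of the bloblet, with the parameter of each cut edge multiplied by a nonzero polynomial in the parameters beyond it. The two bloblets therefore have equal CFs and generic parameters.

If both are in $\mathfrak C_4$, apply the second fact. Otherwise, note that in either class the CFs have transcendence degree $2m-3+4h$, where $m$ is the number of blocks. For separated bloblets this is Lemma 9, or (2) for trees. For $\mathfrak C_4$ it follows from the third fact, applied to the tree with one hybrid leaf at a time. So the two bloblets have equally many hybrid nodes, and Theorem 16 applies. ∎

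Every level-1 network belongs to this class, so the conclusion of [5] is recovered from two genes per taxon, together with the hybrid nodes of 4-cycles.

Some restrictions in Theorem 16 are unavoidable.

- With one gene from $b$, formula (3) involves only $\omega$. The lengths and the order of a stack directly above $b$ are then lost.
- The competitor must be restricted, since a 2-cycle can mimic an edge [2].
- Short cycles must be restricted, since the hybrid node of a 3-cycle is not generically identifiable [2].

We do not claim that six is the best constant in Definition 2. Nor does the theorem cover arcs of length exactly zero, which are not generic.

## 10 Appendix

Here we prove Proposition 6. Write $w=w_b$ and $M=N-b$. Distances and values of $Q$ are taken in $T_b$, with the rooting inherited from $N$. We give as many directions in parameter space as $M$ has parameters, and show that suitable limits of the derivatives of the CFs in these directions are linearly independent.

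### 10.1 The limiting derivatives

We define vectors indexed by sets of four genes. Let $v$ be a point of $T_b$.

- If exactly one of the four genes is below $v$, then $S_v(u)$ is the change in $CF$ caused by moving that gene to $u$. Otherwise it is 0. Let $S'_v(u)$ be its derivative as $u$ moves along its branch.
- If exactly two genes $c,d$ are below $v$, and $f,g$ are the others, then $B_v[\psi]=\pi_v(c,d)\,\psi(f,g)\,E_{cd}$. Otherwise it is 0. Here $\pi_v(c,d)$ is the probability that $c,d$ reach $v$ without coalescing, and $\psi$ is any function. We call linear combinations of such vectors *treelike*.

Add to $T_b$ a single arc from $u$ to $v$, with probability $\gamma$ and edge parameter $x$. If one gene is below $v$, then $CF$ changes by $\gamma S_v(u)$. If two are, their value of $Q$ becomes
$$\pi_v\left[\gamma^2x\,Q(u,u)+2\gamma(1-\gamma)Q(u,v)+(1-\gamma)^2Q(v,v)\right]. \tag{7}$$
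In all other cases $CF$ is unchanged.

Suppose instead that only $\alpha_1$ and the arc from $u_i$ are present, the latter with probability $\eta$ and parameter $x$. The same formulas hold with $v=v_1$, with terms linear in $u$ averaged over $u_i$ and $w$, and with $xQ(u,u)$ replaced by
$$z_1\left[\eta^2x\,Q(u_i,u_i)+2\eta(1-\eta)Q(u_i,w)+(1-\eta)^2z_2\,Q(w,w)\right]. \tag{8}$$
Here $z_1,z_2$ are the parameters of the path from $v_1$ to $w$ below and above the target of that arc.

For each branch of $T_b$, take the direction that lengthens one of its edges. For each arc, take four directions: change its probability, slide its source, slide its target, and change its length. For $\alpha_1$, sliding the source means sliding $w$ along its branch. For $\alpha_j$ with $j\ge2$, we slide the source along the stem while keeping the distance from $v_j$ to $w$ fixed.

Let $\gamma_j$ be the probability of $\alpha_j$, and $\eta_i$ that of the arc from $u_i$. Set $\gamma_1=\varepsilon$, set all other arc probabilities to $\varepsilon^2$, and let $\varepsilon\to0$. A branch direction gives a multiple of $B_v[Q(v,v)]$, for $v$ on that branch. The other leading terms are as follows, up to nonzero scalars. Terms in $S$ and $S'$ are given modulo treelike vectors.

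| link | probability | source | target | length |
|---|---|---|---|---|
| ordinary $(u,v)$ | $S_v(u)$ | $\gamma S'_v(u)$ | $\gamma B_v[Q(u,v)]$ | $\gamma^2B_v[Q(u,u)]$ |
| $(w,v_1)$ | $S_{v_1}(w)$ | $\gamma_1S'_{v_1}(w)$ | $\gamma_1B_{v_1}[Q(w,v_1)]$ | $\gamma_1^2B_{v_1}[Q(w,w)]$ |
| $(w,v_j)$, $j\ge2$ | $S_{v_j}(w)$ | $\gamma_1\gamma_jK_j$ | $\gamma_jB_{v_j}[Q(w,v_j)]$ | $\gamma_j^2B_{v_j}[Q(w,w)]$ |
| $(u_i,v_1)$ | $\gamma_1(S_{v_1}(u_i)-S_{v_1}(w))$ | $\gamma_1\eta_iS'_{v_1}(u_i)$ | $\gamma_1^2\eta_iB_{v_1}[Q(u_i,w)]$ | $\gamma_1^2\eta_i^2B_{v_1}[Q(u_i,u_i)]$ |

To see that these monomials dominate, note that each lineage using an arc contributes its probability as a factor. Sliding an end of an arc matters only if one lineage uses it, and its length matters only if two do. In the last row, lineages must first enter the stem by some $\alpha_j$: one lineage for the first two columns, and two for the last two. Sliding the source of $\alpha_j$, $j\ge2$, matters only if one lineage uses $\alpha_j$ and another uses a lower arc.

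The coefficients then follow by differentiating (7) and (8). When $v$ slides, $\pi_vQ(v,v)$ and $Q(u,v)$ remain constant. The exception is $K_j$, which we define to be the coefficient of $\gamma_1\gamma_j$ in the corresponding derivative. We need two facts about it.

First, $K_j$ is computed with only $\alpha_1$ and $\alpha_j$ present. So locality applies to any fork containing none of $v_1,v_j,w$.

Second, cutting $T_b$ at $v_1,v_j,w$ divides the genes into four parts. Two lie immediately below $v_1$ and $v_j$. The other two are adjacent to $w$, which by acyclicity is below neither point.

**Long-edge limit.** Let all edges of $T_b$ become infinitely long. Then, up to a nonzero scalar, $K_j$ tends to $E_{cd}$ on quartets with one gene in each part, where $c,d$ are the genes in the first two parts. On all other quartets it tends to 0.

Indeed, one lineage $c$ must use $\alpha_1$ and another, $d$, must use $\alpha_j$. Neither may share an edge of $T_b$ with another lineage beforehand. The derivative is then proportional to $Q(w,w;f,g)E_{cd}$. This value of $Q$ tends to 1 if $w$ separates $f$ from $g$, and to 0 otherwise.

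Fix positive lengths for which the finitely many nonzero polynomials used below do not vanish. Suppose there is a linear relation among the limiting derivatives, with their monomial factors removed.

### 10.2 The probability and source columns

Write the relation in terms of the $S_v(u)$, $S'_v(u)$, $K_j$ and treelike vectors. Call a link or triple *active* if one of its vectors $S$, $S'$ or $K$ has a nonzero coefficient. We show that none is active. This forces all coefficients of the first two columns of the table to vanish.

Otherwise, choose terminals $s,s'$ of one active link or triple with $\nu(s,s')$ maximal. Let $R$ be the fork at $s$ seen from $s'$, and $R'$ the fork at $s'$ seen from $s$. We also allow $R'$ to be *enlarged* to everything beyond the preceding speciation node.

Choose $c,c'\in R$, with $c$ beyond $s$ and $c'$ not. Choose $d,d'\in R'$, and $f,g$ outside $R\cup R'$. Let $\Delta$ be the alternating sum of the entries
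$$(c,d,f,g),\quad(c',d,f,g),\quad(c,d',f,g),\quad(c',d',f,g).$$

**(a)** *$\Delta$ annihilates the vectors $S,S',K$ of every active link or triple that does not contain both $s$ and $s'$.*

By locality, a surviving vector has terminals $t\in R$ and $t'\in R'$. Maximality gives $\nu(s,t)+\nu(s',t')\le4$, even if $R'$ is enlarged. Now apply Lemma 3(4).

**(b)** *$\Delta$ sends $S_v(u)$, $S'_v(u)$ and treelike vectors to multiples of $E_{cd}$. It annihilates treelike vectors if $f,g$ leave the path from $s$ to $s'$ at different nodes.*

For $S$ and $S'$ to survive, one of $u,v$ must lie in each fork. The moved gene then forms a cherry with the gene of the other fork, which gives a multiple of $E_{cd}$.

The vector $B_v[\psi]$ vanishes on these quartets if $v\in R\cup R'$. For other $v$, if $c$ is one of the two genes below $v$, the entry does not change when $c$ is replaced by $c'$. The same holds for $d$. So only $v$ having exactly $f,g$ below it contributes. Then $f,g$ leave the path at the same node, and $E_{fg}=E_{cd}$.

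There are three cases. In the first two we take $d$ beyond $s'$ and $d'$ not, and do not enlarge $R'$. By maximality and Lemma 3(3), the third terminal of an active triple containing $s,s'$ then lies outside $R\cup R'$.

*Case 1: $\{s,s'\}=\{v_1,v_j\}$.* Choose $f,g$ separated by $w$ and leaving the path at different nodes, which Lemma 3(3) permits. By (a) and (b), only $K_j$ survives. In the long-edge limit, only the entry $(c,d,f,g)$ contributes to $\Delta K_j$, and it is nonzero. So $K_j$ has coefficient zero, a contradiction.

*Case 2: $\{s,s'\}=\{v_l,w\}$, and some active triple contains both.* For each such triple, choose $f,g$ outside $R\cup R'$ whose connecting path contains its third terminal and no other $v_j$.

This is possible by extending a path from that terminal in both directions. We must avoid the branches containing other points $v_j$, and the two branches leading to the bases of $R$ and $R'$. By Lemma 3(3), no two of these meet at a node.

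In the long-edge limit, this test annihilates the other active triples containing $s,s'$, since $f,g$ lie in one of their parts. On the chosen triple it gives a nonzero multiple of $E_{cf}$ or $E_{cg}$. So, modulo $E_{cd}$, these tests form a nonsingular matrix on these triples. By (a) and (b) their coefficients vanish, a contradiction.

*Case 3: $s=v$ and $s'=u$ for an active link $(u,v)$, and no active triple contains both.* Enlarge $R'$. As $\nu(u,v)\ge5$, we can choose $f,g$ leaving the path at different nodes.

Let $A,A'$ be the coefficients of $S_v(u),S'_v(u)$, and let $p$ be the nearer to $u$ of these two nodes. By (a), (b) and (2),
$$(A+A'\partial_u)\,e^{-D(p,\,u\wedge d)}$$
is independent of $d\in R'$, where $\wedge$ is taken from $v$. Comparing genes that leave the path at its last two speciation nodes gives $A=0$. A gene beyond $u$ then gives $A'=0$, a contradiction.

### 10.3 The remaining columns

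Group the remaining vectors by the branch $L$ containing $v$, oriented upward at $v$. For different points $v$ on $L$ with the same orientation, the functions $\pi_v$ are proportional. So the relation has the form $\sum_LB_v[\psi_L]=0$, with one $v$ for each $L$, where
$$\psi_L=\mu_L\,Q(v,v)+\sum_u\big(\kappa_uQ(u,u)+\lambda_uQ(u,s_u)\big).$$
Here $u$ runs over the first terminals of links with second terminal on $L$. We have $s_u=w$ if $u$ is one of the $u_i$, and $s_u=v$ otherwise. By Lemma 3, these points $u$ have $\nu\ge5$ from one another, from $v$, and from $s_u$.

We claim that $\psi_L(f,g)$ depends only on $f\wedge g$, seen from $v$. Take $c,d$ meeting at the lower end of $L$, and consider the entry $cd|fg$. Only branches on its central path contribute. Those oriented away from $f,g$ contribute terms that depend on $f,g$ only through $f\wedge g$. Those oriented towards $f,g$, other than $L$, do so by induction on their distance from $f\wedge g$. This proves the claim.

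Fix $L$. Call $u$ *active* if $(\kappa_u,\lambda_u)\ne0$, and let $p(u)$ be the last speciation node from $v$ to $u$. Let $\Lambda$ be the path from $v$ to $w$ if $L$ contains $v_1$, and let $\Lambda=\{v\}$ otherwise.

Suppose some active $u$ has $p(u)\notin\Lambda$, and choose one with $\nu(v,u)$ maximal. Its fork, seen from $v$, contains no other active point and none of the points $s_{u'}$. Compare a gene $g$ beyond $u$ with a gene $g'$ in the other half of the fork. Let $f$ leave the path from $u$ to $s_u$ at a node $p\ne p(u)$. By the claim, locality and (2),
$$\big(1-e^{-D(p(u),u)}\big)\big(\kappa_u+\tfrac12\lambda_u\,e^{-D(p,p(u))}\big)=0. \tag{9}$$
There are at least four choices of $p$, and at most one forces $f$ to be below $v$. So $\kappa_u=\lambda_u=0$, a contradiction. The same argument applies if $w$ is the only active point.

It remains to consider the case in which every active $u$ has $p(u)\in\Lambda$ and some $u\neq w$ is active. Number the speciation nodes of $\Lambda$ as $n_1,n_2,\dots$, starting from $v$. Choose the active $u$ with $p(u)=n_l$ and $l$ minimal. Then $u\ne w$ and $l\ge5$. Every other active point, and also $w$, has its last speciation node at $n_{l+4}$ or later.

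Let $f$ leave $\Lambda$ at $n_1$. Let $g$ leave it at $n_j$, with $1\le|j-l|\le3$, and put $y=e^{-D(n_1,n_j)}$. By the claim, $\psi_L(f,g)$ is the same for all six values of $j$.

By (2), the terms of $\psi_L$ not belonging to $u$ are given by one combination of $1,y,y^{-1}$ for all six values. The terms belonging to $u$ are as follows, where each $C$ denotes some nonzero constant.

| | $j<l$ | $j>l$ |
|---|---|---|
| $Q(u,u)$ | $C/y$ | constant |
| $Q(u,v)$ | $(3-y)/2$ | constant |
| $Q(u,w)$ | $C/y$ | $(3-Cy)/2$ |

A combination of $1,y,y^{-1}$ that takes the same value at three distinct points is constant. So the coefficients of $y$ and $y^{-1}$ in $\psi_L$ vanish both for $j<l$ and for $j>l$. Comparing the coefficients of $y$ gives $\lambda_u=0$, and comparing those of $y^{-1}$ then gives $\kappa_u=0$.

Thus no point is active, and only the branch directions remain. These are independent, since each branch is the central path of some set of four genes. The Jacobian therefore has full column rank for small $\varepsilon$, and hence for generic parameters. ∎
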